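# The Accuracy Floor of Low Precision Solution Factors in Mixed Precision Refinement for Continuous-Time Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the solution of a continuous-time algebraic Riccati equation (CARE) of order $n$ can be written as $ZZ^T$ when $Z$ has $N$ columns and is stored with unit roundoff $u$. Existing analyses of mixed precision refinement give an accuracy floor linear in $u$. We show that the floor is governed by a number $\delta_*$, which a linear program determines from the eigenvalues of the solution. If $16Nu^2\le1$, a rotation followed by error feedback rounding attains spectral norm error $O(N\delta_*)$ for every solution; here all operations except the final roundings are exact. Under a standard condition on the inner solver, Newton refinement with this update converges locally to the corresponding level. Conversely, if the eigenvectors are Haar distributed and $n\gtrsim N^2\log(n/u)$, then with high probability every stored factor has error $\Omega(\delta_*/(N\log^2(n/u)))$. For solutions of unit norm, $\delta_*\ge u^2$. For $r$ equal nonzero eigenvalues and $N=\ell r$, we obtain $\delta_*=u^{2-2^{1-\ell}}$. For a fixed geometric decay rate, $\delta_*$ is comparable to the rank truncation error down to the level $u^{5/3}$, and this exponent is sharp. Two families of uniformly well-conditioned CAREs with real data satisfy the same bounds for the residual.

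## 1. Introduction

We consider the CARE

$$\mathcal R(X):=A^TX+XA-XBB^TX+C^TC=0, \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. We assume that $(A,B)$ is stabilizable and $(C,A)$ is detectable, and write $X_*\succeq0$ for the stabilizing solution. Large-scale solvers return a factor $Z$ with $N\ll n$ columns such that $X_*\approx ZZ^T$. This format guarantees semidefiniteness and needs only $nN$ numbers.

Mixed precision refinement of such factors was proposed for CAREs by Benner et al. [3] and analyzed for Lyapunov equations by Benner and Liu [4]. Zhang and Zhou [20] give a Newton framework for sparse CAREs that solves the correction equations in low precision and restores the form $ZZ^T$ after each step. The accuracy floors in [4, 20] are linear in the unit roundoff with which the updated factor is formed and kept. Schulze and Saak [19] observed that keeping an ADI factor in single precision can cost several orders of magnitude in the residual. We ask how far the floor can be lowered by any method whose output is a semidefinite factorization stored in a given precision.

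The floor need not be of order $u$. Let $x$ be a unit vector and $\theta=\sqrt u$. Put $f_1=\sqrt{1-\theta}\,x$ and $f_2=\sqrt\theta\,x$, and round these vectors as

$$z_1=\mathrm{fl}(f_1),\qquad z_2=\mathrm{fl}\big(f_2-\sqrt{(1-\theta)/\theta}\,(z_1-f_1)\big).$$

The second column cancels the first-order error of the first one, so

$$\|z_1z_1^T+z_2z_2^T-xx^T\|_2=O(u\theta+u^2/\theta)=O(u^{3/2}).$$

The term $u^2/\theta$ comes from a semidefinite matrix, which further columns cannot cancel. We determine the best balance between these two effects for every spectrum. Table 1.1 lists the main cases.

**Table 1.1.** The level $\delta_*$ when $\|X_*\|_2=1$. Here $\sigma=\log u/\log\rho$, and the last two rows omit constants depending on $\rho$.

| Eigenvalues of $X_*$ | Columns $N$ | $\delta_*$ |
|---|---|---|
| arbitrary | arbitrary | at least $u^2$ |
| $r$ ones, then zeros | $r,\ 2r,\ 3r,\ \dots$ | $u,\ u^{3/2},\ u^{7/4},\ \dots$ |
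| $1,\rho,\rho^2,\dots$ | $5\sigma/3$ | $u^{5/3}$, the truncation error |
| $1,\rho,\rho^2,\dots$ | $3\sigma+\log_2\sigma+1$ | $u^2$ |

Low precision storage of low-rank matrices has been studied from several sides. Amestoy et al. [1] assign different precisions to different singular vectors. El Mountasser and Jbilou [8] trade precision for rank, and Gribonval, Mary and Riccietti [10] optimize the scaling of a rounded rank-one product. Our rounding loop is Babai's nearest plane method [2], which also underlies the quantizers in [6, 9]. Ordentlich and Polyanskiy prove rate-distortion bounds for quantized products [15] and analyze such loops combined with rotations [16]. Sao et al. [18] optimize the inner basis of a quantized product. To our knowledge, these works neither determine the best power of $u$ for a semidefinite factorization nor give a lower bound for it.

Our contributions are the following.

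- **A solution update that passes the floor $u$.** With exact arithmetic before the final roundings and $16Nu^2\le1$, it has spectral norm error at most $49N\delta_*$. Under a local conditioning assumption it can replace the update of [20] (Theorem 3.5).
- **A lower bound for all stored factors.** For Haar distributed eigenvectors and $n\gtrsim N^2\log(n/u)$, with high probability no factor improves on this bound by more than $O(N^2\log^2(n/u))$ (Theorem 3.7). This holds however the factor is computed, and even if its columns carry exact scale factors.
- **Sharp exponents and Riccati examples.** We derive Table 1.1 and show that the constants $5/3$ and $3$ in it cannot be improved (Theorem 4.2). For two families of well-conditioned CAREs with real data, the bounds carry over to the residual (Corollary 5.4).

Section 2 defines $\delta_*$ and the update. Section 3 proves the upper and lower bounds, and Section 4 determines how many columns a given accuracy requires. Section 5 contains the Riccati examples, and Section 6 concludes.

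## 2. The Refinement Framework with Low Precision Storage

Let $\mathbb F$ be the binary floating point numbers with unit roundoff $u\le1/4$ and unbounded exponent range. Rounding to nearest satisfies $|\mathrm{fl}(x)-x|\le u|\mathrm{fl}(x)|$ [11, Theorem 2.3]. Our algorithm produces $Z\in\mathbb F^{n\times N}$. Our lower bound covers the larger set $\mathcal Z_N$ of $n\times N$ matrices whose columns are real multiples of vectors in $\mathbb F^n$. It therefore includes factorizations $LDL^T$ with $L\in\mathbb F^{n\times N}$ and an exact diagonal $D\succeq0$.

For a symmetric matrix $X$, let $[X]_N$ be a best semidefinite approximation of rank at most $N$ in the Frobenius norm. It retains the $N$ largest positive eigenvalues, or all of them if there are fewer.

Let $G$ be symmetric positive definite of order $N$, and let $G_j=G(j{:}N,j{:}N)$. Define

$$t_j=\|G_j\|_2,\qquad \pi_j=\frac{\det G_j}{\det G_{j+1}}=\frac1{(G_j^{-1})_{11}},$$

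where $\det G_{N+1}=1$. If $G=RR^T$ with $R$ upper triangular with positive diagonal, then $\pi_j=R_{jj}^2$. For $\mu_1\ge\dots\ge\mu_N>0$, put

$$\Phi(\mu)=\min\Big\{\max_j t_j\pi_j:\ G\text{ has eigenvalues }\mu\Big\}.$$

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$, and write $\lambda\vee\delta=(\max\{\lambda_i,\delta\})_{i=1}^N$. We call $\delta>0$ *admissible for $(\lambda,u)$* if

$$u^2\,\Phi(\lambda\vee\delta)\le\delta^2 .$$

We define **$\delta_*$ as the least admissible $\delta$ with $\delta\ge\lambda_{N+1}$**. Its existence is shown after Lemma 3.3.

A *pattern* is an array of decreasing rows $\mu^{(1)},\dots,\mu^{(N)}$ of lengths $N,\dots,1$ such that

$$\mu_i^{(j)}\ge\mu_i^{(j+1)}\ge\mu_{i+1}^{(j)}.$$

By Cauchy's interlacing theorem, the spectra of $G_1,\dots,G_N$ form a pattern. Conversely, a real symmetric matrix can be bordered so as to have any spectrum that its own spectrum interlaces [12, Theorems 4.3.17 and 4.3.21]. Hence every pattern arises from some $G$.

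Fix a level $\tau>0$ and any base greater than one. Let $w_i^{(j)}=\log(\mu_i^{(j)}/\tau)$, let $s_j$ be the sum of row $j$ of this array, and let $s_{N+1}=0$. Then $t_j\pi_j\le\tau^2$ is equivalent to

$$w_1^{(j)}+s_j-s_{j+1}\le0. \tag{2.1}$$

We call the pattern *feasible* if (2.1) holds for all $j$. Thus $\Phi(\mu)\le\tau^2$ exactly when a feasible pattern with first row $\mu$ exists.

Since $\Phi$ is monotone (Lemma 3.3), admissibility only requires a feasible pattern at level $\delta/u$ whose first row is at least $\lambda\vee\delta$. All these constraints are linear in the logarithms. The least admissible $\delta$ is therefore given by a linear program of size $O(N^2)$.

**Algorithm 2.1** (Solution factor decomposition with error feedback).

*Input:* A symmetric matrix $\widetilde X$ in factored form, $N$ and $u$.

1. Compute $[\widetilde X]_N=V\,\mathrm{diag}(\widetilde\lambda)V^T$, where $V$ has $N$ orthonormal columns. If this matrix is zero, return $Z=0$.
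2. Find the least $\delta$ admissible for $(\widetilde\lambda,2\sqrt N u)$. Find an orthogonal $Q$ such that $G=Q^T\mathrm{diag}(\widetilde\lambda\vee\delta)Q$ satisfies $4Nu^2t_j\pi_j\le\delta^2$ for all $j$.
3. Factor $G=RR^T$ with $R$ upper triangular, and set $F=[f_1,\dots,f_N]=V\,\mathrm{diag}(\widetilde\lambda)^{1/2}Q$.
4. For $j=1,\dots,N$, set
$$z_j=\mathrm{fl}\Big(f_j-\sum_{i<j}\frac{R_{ij}}{R_{jj}}(z_i-f_i)\Big).$$

*Output:* $Z=[z_1,\dots,z_N]$.

Given $X_k=Z_kZ_k^T$, let $A_k=A-BB^TX_k$ and $\mathcal L_k(Y)=A_k^TY+YA_k$. The following iteration is that of [20] with a different last step.

**Framework 2.2** (Newton refinement). For $k=0,1,\dots$:

1. Evaluate $\mathcal R(X_k)$ in factored form.
2. Solve $\mathcal L_k(Y_k)=-\mathcal R(X_k)$ approximately, in precision $u_s$.
3. Apply Algorithm 2.1 to $X_k+Y_k$ to obtain $Z_{k+1}$.

## 3. Rounding Error Analysis

We write $\|\mathcal L_k\|_F$ for the operator norm induced by the Frobenius norm, and $\kappa_F(\mathcal L_k)$ for the associated condition number. The upper bounds use two assumptions.

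**Assumption 3.1.** We have $16Nu^2\le1$, and all operations of Algorithm 2.1 other than $\mathrm{fl}$ are exact.

**Assumption 3.2.** There is a radius $\varrho>0$ with the following property. Whenever $\|X_k-X_*\|_F\le\varrho$, the operator $\mathcal L_k$ is invertible, and the solver returns a symmetric $Y_k$ with

$$\|\mathcal L_k(Y_k)+\mathcal R(X_k)\|_F\le u_s\big(d_1\|\mathcal L_k\|_F\|Y_k\|_F+d_2\|\mathcal R(X_k)\|_F\big).$$

Moreover, $(d_1+d_2)\kappa_F(\mathcal L_k)u_s\le1/25$ and $\|\mathcal L_k^{-1}\|_F\|B\|_2^2\,\varrho\le1/25$.

The solver bound has the form used in [4, 20], except that errors in splitting and truncating the residual are counted in $d_2$. Neither assumption is needed for the lower bound.

**Lemma 3.3.**

(a) $\Phi$ is nondecreasing in each argument, and $\Phi(a\mu)=a^2\Phi(\mu)$ for $a>0$.

(b) If $\delta'\ge\delta$, then $\Phi(\lambda\vee\delta')\le\max\{\delta'^2,(\delta'/\delta)\Phi(\lambda\vee\delta)\}$.

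(c) Let $\delta$ be admissible for $(\lambda,u)$. Suppose $u'\le1/2$, $\delta'\ge\max\{1,4(u'/u)^2\}\delta$, and $\lambda_i'\le\lambda_i+\delta'$ for $i\le N$. Then $\delta'$ is admissible for $(\lambda',u')$.

(d) If some $G$ with eigenvalues $\mu$ satisfies $\prod_{i\le j}t_i\pi_i\le\tau^{2j}$ for all $j$, then $\Phi(\mu)\le\tau^2$.

*Proof.* (a) Keep the eigenvectors fixed. Both $t_j$ and $\pi_j$ are homogeneous of degree one and monotone in the Loewner order.

(b) Take an optimal pattern for $\lambda\vee\delta$ and replace each entry by its maximum with $\delta'$. The result is again a pattern. We have

$$\pi_j=\mu^{(j)}_{N-j+1}\prod_{i\le N-j}\mu_i^{(j)}/\mu_i^{(j+1)}.$$

The quotients do not increase, and the first factor grows by at most $\delta'/\delta$. If $t_j\ge\delta'$, then $t_j$ is unchanged. Otherwise the new values satisfy $\pi_j\le t_j=\delta'$.

(c) Since $\lambda'\vee\delta'\le2(\lambda\vee\delta')$, parts (a) and (b) give

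$$\Phi(\lambda'\vee\delta')\le4\max\{\delta'^2,\delta\delta'/u^2\}\le\delta'^2/u'^2.$$

(d) In logarithmic coordinates, the hypothesis says that

$$P_j:=\sum_{i\le j}w_1^{(i)}+s_1-s_{j+1}\le0\quad\text{for all }j.$$

The patterns with the given first row and this property form a nonempty compact set. Choose one that minimizes $\sum_js_j$.

Suppose that (2.1) fails, and let $j$ be the first index at which it does. Then $j\ge2$ and $P_{j-1}<P_j\le0$. Also

$$s_j-s_{j+1}>-w_1^{(j)}\ge-w_1^{(j-1)}\ge s_{j-1}-s_j,$$

so $2s_j>s_{j-1}+s_{j+1}$. With the other rows fixed, $w_i^{(j)}$ may range over $[l_i,h_i]$, where

$$l_i=\max\{w_{i+1}^{(j-1)},w_i^{(j+1)}\},\qquad h_i=\min\{w_i^{(j-1)},w_{i-1}^{(j+1)}\},$$

and nonexistent entries are omitted. Pairing $l_i$ with $h_{i+1}$, as in the Bender–Knuth involution [5], gives $\sum_i(l_i+h_i)=s_{j-1}+s_{j+1}$. Hence $\sum_il_i<s_j$, and some entry of row $j$ can be lowered slightly. Among the $P_i$, this increases only $P_{j-1}$, which is negative. This contradicts minimality. ∎

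By (a) and (b), the admissible values form a closed half-line. A diagonal $G$ shows that $u\lambda_1$ is admissible. Every $G$ with spectrum $\lambda\vee\delta$ has $t_1\pi_1\ge\lambda_1\delta$. Therefore $\delta_*$ exists and

$$u^2\lambda_1\le\delta_*\le\max\{u\lambda_1,\lambda_{N+1}\}. \tag{3.1}$$

Replacing $G$ by $G\oplus\delta$ shows that $\delta_*$ is nonincreasing in $N$.

**Lemma 3.4.** Under Assumption 3.1, Algorithm 2.1 returns $Z$ with $\|ZZ^T-[\widetilde X]_N\|_F\le3\delta$.

*Proof.* Let $E=Z-F$ and $\epsilon=\|ER\|_F$. Since $G\succeq F^TF$ and $G\succeq\delta I$,

$$\|EF^T\|_F\le\epsilon,\qquad \|E\|_F\le\epsilon/\sqrt\delta .$$

By line 4, column $j$ of $ER$ is $R_{jj}$ times the rounding error committed in $z_j$. That error has norm at most $u(\|f_j\|_2+\|z_j-f_j\|_2)$. We also have $\|f_j\|_2^2\le t_j$ and $t_j\ge\delta$, so $u^2\pi_j\le\delta/4$. Thus

$$\epsilon\le u\Big(\sum_j\pi_jt_j\Big)^{1/2}+u\max_j\sqrt{\pi_j}\,\|E\|_F\le\frac\delta2+\frac\epsilon2 .$$

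Hence $\epsilon\le\delta$, and $\|ZZ^T-FF^T\|_F\le2\epsilon+\epsilon^2/\delta\le3\delta$. ∎

**Theorem 3.5.** Let Assumption 3.1 hold, and let $\delta_*$ be defined by the eigenvalues of $X_*\neq0$.

(a) Applied to $X_*$, Algorithm 2.1 gives $\|ZZ^T-[X_*]_N\|_F\le48N\delta_*$. In particular, $\|ZZ^T-X_*\|_2\le49N\delta_*$.

(b) Let Assumption 3.2 hold as well, and put $\varepsilon=96N\delta_*+2\|X_*-[X_*]_N\|_F$. If $\varepsilon\le\varrho$ and $\|X_0-X_*\|_F\le\varrho$, then Framework 2.2 satisfies

$$\|X_k-X_*\|_F\le2^{-k}\|X_0-X_*\|_F+\varepsilon .$$

*Proof.* (a) By Lemma 3.3(c), $16N\delta_*$ is admissible for $(\lambda,2\sqrt Nu)$. Apply Lemma 3.4 and use $\lambda_{N+1}\le\delta_*$.

(b) Let $\Delta=X_k-X_*$, $D=\|\Delta\|_F\le\varrho$ and $e=\|\Delta+Y_k\|_F$. Expanding $\mathcal R(X_k-\Delta)=0$ gives $\mathcal R(X_k)=\mathcal L_k(\Delta)+\Delta BB^T\Delta$. Consequently

$$\mathcal L_k(\Delta+Y_k)=\big(\mathcal L_k(Y_k)+\mathcal R(X_k)\big)-\Delta BB^T\Delta .$$

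We have $\|Y_k\|_F\le e+D$ and $\|\mathcal L_k^{-1}\|_F\|\mathcal R(X_k)\|_F\le\frac{26}{25}\kappa_F(\mathcal L_k)D$. Assumption 3.2 now yields

$$e\le\tfrac1{25}\big(e+\tfrac{26}{25}D\big)+\tfrac1{25}D,$$

so $e\le D/10$.

Put $\widetilde X=X_k+Y_k$. By the best approximation property,

$$\|[\widetilde X]_N-X_*\|_F\le2e+\|X_*-[X_*]_N\|_F.$$

Weyl's inequality gives $\widetilde\lambda_i\le\lambda_i+e$. By Lemma 3.3(c), the algorithm therefore selects $\delta\le\max\{e,16N\delta_*\}$. Lemma 3.4 gives

$$\|X_{k+1}-X_*\|_F\le5e+\varepsilon/2\le D/2+\varepsilon/2\le\varrho .$$

The claim follows by induction. ∎

We turn to the lower bound. The next lemma shows that the products controlled by Algorithm 2.1 constrain every factor, on average over its leading columns. It uses only the number of representable columns. Step 3 adapts Ozarow's device [17] of conditioning on an auxiliary Gaussian variable.

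**Lemma 3.6.** There is an absolute constant $c_0$ with the following property. Let $0<\delta\le1$ and $n\ge c_0N^2\log(2N/\delta)$, and let $\mathcal C\subset\mathbb R^n$ have at most $K^n$ elements. Let $P$ be the orthogonal projector onto the complement of a uniformly distributed $N$-dimensional subspace.

With probability at least $1-e^{-n/64}$, the following holds for every $n\times N$ matrix $Z$ with columns in $\mathcal C$, $\|Z\|_2\le2$ and $\|PZZ^T\|_2\le2\delta$. The matrix $G=Z^TZ+\delta I$ satisfies

$$\prod_{i\le j}G_{ii}\pi_i\le(2^{16}K\delta)^{2j},\qquad j=1,\dots,N. \tag{3.2}$$

*Proof.* Call a matrix with $n$ rows *standard* if its entries are independent $\mathcal N(0,1/n)$ variables. We use two facts.

First, a standard matrix with at most $n/16$ columns has all its singular values in $[1/2,2]$, except with probability $2e^{-n/32}$ [7, Theorem II.13].

Second, a vector $x\sim\mathcal N(x_0,a^2I/n)$ satisfies

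$$\Pr(\|x\|_2\le h)\le(2h/a)^n. \tag{3.3}$$

Indeed, its density is at most $(n/(2\pi a^2))^{n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$.

Realize the subspace as the range of a standard $n\times N$ matrix $W$. In Steps 1 and 2, assume that the singular values of $W$ lie in $[1/2,2]$, and that some $Z$ satisfying the hypotheses violates (3.2) at index $j$.

*Step 1: the first $j$ columns.* Write $G=RR^T$ with $R$ upper triangular, and let $R_1$ be the leading $j\times j$ block of $R$. Let $Z_1$ consist of the first $j$ columns of $Z$. We have

$$\|PZR\|_2^2=\|P((ZZ^T)^2+\delta ZZ^T)P\|_2\le6\delta^2.$$

Hence

$$Z_1=WY+UH,\qquad H=\delta R_1^{-1},\qquad U=PZ_1R_1/\delta,$$

with $\|Y\|_2\le4$ and $\|U\|_2\le\sqrt6$. The matrix $H$ is upper triangular with $H_{ii}=\delta/\sqrt{\pi_i}$. Its singular values lie in $[\delta/\sqrt5,\sqrt\delta]$, because $\delta I\preceq G\preceq5I$.

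Put $M=\begin{bmatrix}Y\\H\end{bmatrix}$ and $\Gamma=Z_1^TZ_1+\delta I$. Since $Z_1=[W,U]M$, we have $10M^TM\succeq\Gamma-\delta I$. Since $R_1R_1^T\preceq\Gamma$, we have $M^TM\succeq H^TH\succeq\delta^2\Gamma^{-1}$. Adding these inequalities and using $x-1+1/x\ge3x/4$ for $x>0$, we obtain

$$11M^TM\succeq\tfrac34\Gamma .$$

*Step 2: discretization.* Round the entries of $M$ to the nearest multiples of $\delta/(100N)$, and call the result $M'=\begin{bmatrix}Y'\\H'\end{bmatrix}$. Then $\|M-M'\|_2\le\delta/100$, whereas $\sigma_{\min}(M)\ge\sigma_{\min}(H)\ge\delta/\sqrt5$. It follows that $\Sigma:=M'^TM'\succeq\Gamma/16$, and that $H'$ is upper triangular with $0<H'_{ii}\le2H_{ii}$. The violation of (3.2) therefore gives

$$\Sigma\succeq\frac\delta{16}I,\qquad\|H'\|_2\le2\sqrt\delta,\qquad\prod_{i\le j}\frac{\sqrt{\Sigma_{ii}}}{H'_{ii}}>(2^{13}K)^j. \tag{3.4}$$

Moreover, $(Z_1-WY')H'^{-1}=U+[W,U](M-M')H'^{-1}$ has norm at most $3$. Thus the event

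$$\mathcal A(M'):\quad\text{some }Z_1\in\mathcal C^j\text{ has }\|(Z_1-WY')H'^{-1}\|_2\le3$$

occurs. Over all $j$, there are at most $N(1001N/\delta)^{2N^2}$ possible grid matrices $M'$.

*Step 3: one grid matrix.* Fix $M'$ satisfying (3.4), with $H'$ upper triangular with positive diagonal. We now impose no condition on $W$. Let $\Xi$ be an independent standard $n\times j$ matrix, and put $T=WY'+\Xi H'$. Since $\|\Xi\|_2\le2$ with probability at least $1/2$, we have $\Pr(\mathcal A(M'))\le2\Pr(\mathcal B)$, where

$$\mathcal B:\quad\text{some }Z_1\in\mathcal C^j\text{ has }\|(Z_1-T)H'^{-1}\|_2\le5 .$$

The rows of $T$ are independent $\mathcal N(0,\Sigma/n)$ vectors. To bound $\Pr(\mathcal B)$, we may therefore write $T=T_0+a\Xi'$ with $a=\sqrt{\delta/32}$. Here $\Xi'$ is standard and independent of $T_0$, and the rows of $T_0$ are independent $\mathcal N(0,(\Sigma-a^2I)/n)$ vectors. Column $i$ of $T_0$ has independent entries with a common variance of at least $\Sigma_{ii}/(2n)$.

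Let $\mathcal C_i$ be the set of points of $\mathcal C$ within $11\sqrt\delta$ of that column. By (3.3), $\mathbb E|\mathcal C_i|\le(32K\sqrt{\delta/\Sigma_{ii}})^n$. By Markov's inequality, except with probability $j2^{-n}$,

$$|\mathcal C_i|\le\big(64K\sqrt{\delta/\Sigma_{ii}}\big)^n\quad\text{for all }i\le j. \tag{3.5}$$

If $\|\Xi'\|_2\le2$, any witness $Z_1$ of $\mathcal B$ lies in $\mathcal C_1\times\dots\times\mathcal C_j$, because $5\|H'\|_2+2a\le11\sqrt\delta$.

Condition on a $T_0$ satisfying (3.5), and fix $Z_1$ in this product. Column $i$ of $(Z_1-T)H'^{-1}$ equals $-a/H'_{ii}$ times column $i$ of $\Xi'$, plus a function of the earlier columns of $\Xi'$. Applying (3.3) column by column, $Z_1$ is a witness with probability at most $\prod_i(57H'_{ii}/\sqrt\delta)^n$. By (3.4) and (3.5), the sum over all such $Z_1$ is at most

$$\prod_{i\le j}\big(2^{12}KH'_{ii}/\sqrt{\Sigma_{ii}}\big)^n\le2^{-jn}.$$

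Hence $\Pr(\mathcal B)\le2e^{-n/32}+(N+1)2^{-n}$.

Finally, sum over the grid matrices and add the exceptional probability for $W$. The total is at most $e^{-n/64}$ when $c_0$ is large enough. ∎

**Theorem 3.7.** There are absolute constants $c_1,c_2$ with the following property. Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, and let $X_*=V\,\mathrm{diag}(\lambda)V^T$ with $V$ Haar distributed on the orthogonal group. If $n\ge c_1N^2\log(n/u)$, then with probability at least $1-e^{-n/64}$,

$$\|ZZ^T-X_*\|_2\ge\frac{\delta_*}{c_2N\log^2(n/u)}\qquad\text{for all }Z\in\mathcal Z_N .$$

*Proof.* By scaling, assume $\lambda_1=1$. Put $L=\log(n/u)$ and $\eta=(u/n)^5$.

We first reduce to finitely many columns. A nonzero column $z$ with $\|z\|_2\le2$ can be written as $z=\alpha y$, where $y\in\mathbb F^n$, $1\le\|y\|_2<2$ and $|\alpha|\le2$. Set to zero the entries of $y$ of modulus below $\eta/(4\sqrt n)$, and round $\alpha$ to the nearest multiple of $\eta/2$. This moves $z$ by at most $\eta$. Each entry of $y$ now has $O(L/u)$ possible values, and $\alpha$ has at most $9/\eta\le2^n$. The resulting vectors form a set $\mathcal C$ with $|\mathcal C|\le K^n$, where $K=c_3L/u$ for an absolute constant $c_3\ge1$.

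Define

$$u_1=\frac1{2^{16}\sqrt N K},\qquad\delta=\frac{\delta_*}8\Big(\frac{u_1}u\Big)^2=\frac{\delta_*}{2^{35}c_3^2NL^2}.$$

By (3.1), $u^2\le\delta_*\le1$. For $c_1$ large enough, we therefore have $8\sqrt N\eta\le\delta\le1$ and $n\ge c_0N^2\log(2N/\delta)$. Work on the event of Lemma 3.6 for the span of the first $N$ columns of $V$.

Suppose some $Z\in\mathcal Z_N$ has error at most $\delta/2$. Moving its columns into $\mathcal C$ gives $Z'$ with $\|Z'\|_2\le2$ and $\|Z'Z'^T-X_*\|_2\le\delta$. Then $\lambda_{N+1}\le\delta$, and so $\|PZ'Z'^T\|_2\le2\delta$.

Order the columns of $Z'$ by decreasing norm, and let $G=Z'^TZ'+\delta I$. Then $t_i\le\operatorname{tr}G_i\le NG_{ii}$, and (3.2) gives

$$\prod_{i\le j}t_i\pi_i\le(\delta/u_1)^{2j}\quad\text{for all }j.$$

Let $\lambda'$ be the eigenvalues of $Z'^TZ'$. By Lemma 3.3(d) and (a), $\delta$ is admissible for $(\lambda',u_1)$. Weyl's inequality gives $\lambda_i\le\lambda_i'+\delta$. By Lemma 3.3(c), $4(u/u_1)^2\delta=\delta_*/2$ is admissible for $(\lambda,u)$. Since $\delta_*/2\ge\delta\ge\lambda_{N+1}$, this contradicts the definition of $\delta_*$. The theorem follows with $c_2=2^{36}c_3^2$. ∎

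Theorem 3.7 applies to every CARE with $X_*\ne0$ after a random orthogonal change of state coordinates, provided $n$ satisfies the stated bound. Some genericity is necessary, since a particular solution may have an exactly representable factor. The theorem does not cover factorizations with negative weights or with a full high precision middle factor.

## 4. Complexity Analysis

After the spectral decomposition in line 1, which the update of [20] also requires, Algorithm 2.1 uses $O(nN^2)$ operations on long vectors. The linear program and the construction of $Q$ and $R$ do not depend on $n$. It remains to determine how large $N$ must be for a given accuracy.

We build feasible patterns, in logarithmic coordinates, from two moves. Let $a$ be the largest entry of the current row.

- If $a\le0$, delete it.
- If $a>0$ and another entry satisfies $b\le-a$, *pair* them: replace both by $2a+b$.

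Both moves satisfy (2.1). Pairing preserves interlacing because $b\le2a+b\le a$. A feasible pattern therefore exists whenever pairings can remove all positive entries.

For the converse direction, let $\phi:[-1,1)\to\mathbb R$ be piecewise linear with nodes $\phi(1-2^{-l})=l$ for $l=-1,0,1,\dots$. This function is increasing and convex, and

$$\phi(w)=w\ \ (w\le0),\qquad\phi(w)=1+\phi(2w-1)\ \ (w\ge0). \tag{4.1}$$

**Lemma 4.1.** If a feasible pattern has first row $w\in[-1,1)^N$, then $\sum_i\phi(w_i)\le0$.

*Proof.* Suppose row $j<N$ has largest entry $a>0$. The intervals $[w_{i+1}^{(j)},w_i^{(j+1)}]$ lie in $[-1,1)$ and have disjoint interiors. By (2.1), their total length is at least $2a$. Since $\phi'$ is positive and nondecreasing,

$$\sum_i\big(\phi(w_i^{(j+1)})-\phi(w_{i+1}^{(j)})\big)\ge\phi(2a-1)-\phi(-1)=\phi(a).$$

So the row sum of $\phi$ does not decrease until we reach a row with no positive entry, where it is at most zero. Such a row exists, since (2.1) for $j=N$ reads $2w_1^{(N)}\le0$. ∎

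**Theorem 4.2.**

(a) Let $\lambda_1=\dots=\lambda_r=1$ and $\lambda_{r+1}=0$. If $N=\ell r+k$ with $\ell\ge1$ and $0\le k<r$, then

$$\delta_*=u^{\,2-2^{-\ell}(2-k/r)}.$$

(b) Let $\lambda_i=\rho^{i-1}$ with $0<\rho<1$, and let $N$ be a multiple of $5$. Then $\delta_*\ge u\lambda_{N+1}^{2/5}$. If $\lambda_{N+1}\ge(u/\rho)^{5/3}$, then $\delta_*=\lambda_{N+1}$.

(c) Let $\lambda_i=\rho^{i-1}$ and $\sigma=\log u/\log\rho\ge2$. If $N\ge3\sigma+\log_2\sigma+1$, then $\delta_*\le u^2/\rho^3$. Conversely, for each $\nu<3$ there is $\epsilon>0$, depending only on $\nu$, such that $N\le\nu\sigma$ implies $\delta_*>u^{2-\epsilon}$.

*Proof.* (a) Write $\delta=u^{1+\alpha}$ with $0\le\alpha<1$. Take $\tau=\delta/u$ and logarithms to base $1/u$. The first row consists of $r$ entries $\alpha$ and $N-r$ entries $-1$. By Lemma 4.1, admissibility requires $\phi(\alpha)\le N/r-1$. Equality holds at the claimed exponent, so it suffices to construct a feasible pattern there.

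Pair each of the $r$ large entries with an entry $-1$, and do this for $\ell-1$ rounds. By (4.1), this leaves $r$ entries $a=k/(2r)$ and $k$ entries $-1$. If $k=0$, we are done.

Otherwise delete the entries $a$ one at a time, following McNaughton's wrap-around rule [13]. After $i$ deletions, let the other entries be

$$b_l(i)=\min\{0,\max\{-1,\ ik/r-l\}\},\qquad l=1,\dots,k.$$

Since $k/r\le1$, we have $b_l(i)\le b_l(i+1)\le b_{l-1}(i)$, with $b_0(i)=a$. Hence consecutive rows interlace. Each step raises $\sum_lb_l$ by $2a$, which is (2.1). After $r$ steps all entries are zero.

(b) Write $N=5q$ and $\mu=(1,\rho,\dots,\rho^{N-1})$, and use base $1/\rho$. At level $\tau=\rho^T$, the first row is $w_i=T-i+1$.

Take $T=2q-1$. For $i=1,\dots,q$, pair $2q-i$ with $-3q+i-1$, which produces $q-i-1$. The original entries $q-1,\dots,-2q$ remain. Each positive entry is now an integer $l\le q-1$ and occurs at most twice. Pair its copies with $-2l$ and $-2l-1$. No positive entry is left, so $\Phi(\mu)\le\rho^{4q-2}$. Therefore $\lambda_{N+1}=\rho^{5q}$ is admissible if $u\le\rho^{3q+1}$, which is the stated condition.

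For the lower bound, take any feasible pattern at level $\rho^T$. Define

$$S(y)=\sum_{j\le y}w_1^{(j)},\qquad J(y)=\sum_{i\le y}w_i .$$

Summing (2.1) over $j\le y$ gives $S(y)+J(N)\le s_{y+1}$. Interlacing gives both $w_i^{(y+1)}\le w_1^{(y+i)}$ and $w_i^{(y+1)}\le w_i$. Use the first bound for $i\le z-y$ and the second for the remaining $i$. We obtain

$$S(z)\ge2S(y)+J(N)-J(N-y)+J(z-y),\qquad0\le y\le z\le N.$$

For $(y,z)=(0,q),(q,3q),(3q,5q),(5q,5q)$, this reads

$$\begin{aligned}
S(q)&\ge J(q),\\
S(3q)&\ge2S(q)+J(5q)-J(4q)+J(2q),\\
S(5q)&\ge2S(3q)+J(5q),\\
0&\ge S(5q)+J(5q).
\end{aligned}$$

Eliminating $S$ and using $J(y)=yT-y(y-1)/2$, we find

$$0\ge2J(q)+J(2q)-J(4q)+2J(5q)=10q\big(T-2q+\tfrac12\big).$$

Thus $\Phi(\mu)\ge\rho^{4q-1}$. By monotonicity, every admissible $\delta$ satisfies $\delta\ge u\rho^{2q}=u\lambda_{N+1}^{2/5}$.

(c) Let $q=\lfloor\sigma\rfloor$ and $g=\lfloor\log_2q\rfloor+1$, so that $N\ge3q+g$. We show that $\delta=\rho^{2q-1}$ is admissible for the unit roundoff $\rho^q\ge u$. This suffices, since $\lambda_{N+1}\le\delta\le u^2/\rho^3$.

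In base $1/\rho$, the first row consists of $q-1,q-2,\dots,-q$ and at least $q+g$ further copies of $-q$. While the largest entry $a$ is at least $q/2$, pair it with one of these copies. Such a move doubles $q-a$. The number of moves is $\sum_{h\ge0}\lfloor q/2^{h+1}\rfloor\le q$.

Each of the first $q$ entries now has the form $q-2^hi$, where $i$ is its original index and $q/2<2^hi\le q$. For $0<x\le q/2$, the number of them that are at least $q/2-x$ is at most

$$\sum_{2^h\le q}(x2^{-h}+1)\le2x+g.$$

The $l$th largest, $a_l$, therefore satisfies $2a_l\le\min\{q,\ q+g-l\}$. The entries $-1,\dots,-q$ and at least $g$ further copies of $-q$ are still present. For $l\le q$, the $l$th smallest entry is thus at most $-\min\{q,\ q+g+1-l\}$. Pairing it with $a_l$, for each positive $a_l$ in turn, removes all positive entries.

Conversely, suppose $\delta_*\le\delta:=u^{2-\epsilon}$. Then $\delta$ is admissible and $\delta\ge\lambda_{N+1}$. In base $1/u$, the first row is $w_i=\max\{1-\epsilon-(i-1)/\sigma,\,-1\}$, and it includes every term of this progression that exceeds $-1$. Lemma 4.1 and comparison with an upper Riemann sum give

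$$\frac N\sigma\ge\frac1\sigma\sum_i(\phi(w_i)+1)\ge\int_{-1}^{1-\epsilon}(\phi+1)\,dw .$$

The integral $I=\int_0^1\phi$ is finite, and (4.1) gives $I=1+\frac12(I-\frac12)$. Hence $I=3/2$, and the right-hand side tends to $3$ as $\epsilon\to0$. For small enough $\epsilon$, this is incompatible with $N\le\nu\sigma$. ∎

Part (b) identifies a transition. Down to the level $u^{5/3}$, $\delta_*$ is the error of the best real factor with the same number of columns. If instead $\lambda_{N+1}\le u^{5/3+\epsilon}$, then $\delta_*\ge u^{-3\epsilon/5}\lambda_{N+1}$. Since $\delta_*$ is monotone in $N$, the restriction to multiples of $5$ affects only constants depending on $\rho$.

Part (c) shows that the barrier $u^2$ is reached with about $3\sigma$ columns, whereas a real factor needs about $2\sigma$. For fixed $\rho$ and $n\le1/u$, we have $N=O(\log(1/u))$ in both regimes. The gap between Theorems 3.5 and 3.7 is then polylogarithmic in $1/u$.

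## 5. Riccati Examples

We now pass from errors to residuals. Let $A_*=A-BB^TX_*$.

**Lemma 5.1.** Suppose $A_*+A_*^T\preceq-2\omega I$ and $\|B\|_2^2\|X_*\|_2\le\omega$, where $\omega>0$. For every $X\succeq0$, the error $\Delta=X-X_*$ satisfies

$$\omega\|\Delta\|_2\le\|\mathcal R(X)\|_F\le\big(2\|A_*\|_2+\|B\|_2^2\|\Delta\|_2\big)\|\Delta\|_F .$$

*Proof.* The identity $\mathcal R(X)=A_*^T\Delta+\Delta A_*-\Delta BB^T\Delta$ gives the upper bound. Let $\Delta v=\theta v$ with $\|v\|_2=1$ and $|\theta|=\|\Delta\|_2$. Then

$$v^T\mathcal R(X)v=2\theta\,v^TA_*v-\theta^2\|B^Tv\|_2^2 .$$

If $\theta\ge0$, this is at most $-2\omega\theta$. If $\theta<0$, then $X\succeq0$ implies $|\theta|\le\|X_*\|_2$, and the expression is at least $\omega|\theta|$. ∎

In both examples below, $V$ is Haar distributed. The data are real numbers, and only the factor is restricted to precision $u$.

**Example 5.2** (One input, one output, geometric decay). Fix $0<\rho<1$. Let $\Lambda=\mathrm{diag}(\rho^{i-1})$, let $c$ be the vector with entries $\rho^{(i-1)/2}$, and put $h=\frac12\log(1/\rho)$. As in Ober's balanced form [14], the matrix

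$$T_{ij}=\frac1{2\cosh((i-j)h)}$$

satisfies $T\Lambda+\Lambda T=cc^T$. It is a Toeplitz matrix. By Poisson summation, its symbol is

$$\frac\pi{2h}\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi l)}{2h},$$

which is continuous and positive. Hence $2\omega I\preceq T\preceq\Omega I$, with positive constants depending only on $\rho$. For a fixed vector $b$ with $\|b\|_2^2=\omega$, set

$$A=V\big(-T+\tfrac12bb^T\Lambda\big)V^T,\qquad B=Vb,\qquad C=c^TV^T.$$

Then $A$ is stable, $X_*=V\Lambda V^T$, and $A_*=V(-T-\frac12bb^T\Lambda)V^T$. Lemma 5.1 applies.

**Example 5.3** (Diagonal $A$, exact low rank). Let $V_r$ consist of the first $r\le N$ columns of $V$. Take $A=-2I$, any $B$ with $\|B\|_2\le1$, and

$$C=(4I+V_r^TBB^TV_r)^{1/2}V_r^T.$$

Then $X_*=V_rV_r^T$, and Lemma 5.1 applies with $\omega=1$.

In both families, $\|X_k-X_*\|_F\le1/25$ implies $A_k+A_k^T\preceq-\omega I$. Thus $\|\mathcal L_k^{-1}\|_F\le1/\omega$, and $\kappa_F(\mathcal L_k)$ is bounded independently of $n$ and $u$. The conditioning requirements of Assumption 3.2 hold with $\varrho=1/25$ once $(d_1+d_2)u_s$ is below a constant.

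**Corollary 5.4.** In either example, suppose that $n\ge c_1N^2\log(n/u)$, $16Nu^2\le1$ and $N\delta_*\le1$. With probability at least $1-e^{-n/64}$,

$$\frac{\omega\,\delta_*}{c_2N\log^2(n/u)}\le\inf_{Z\in\mathcal Z_N}\|\mathcal R(ZZ^T)\|_F\le c_4N\delta_* .$$

The constant $c_4$ depends only on $\rho$ in Example 5.2 and is absolute in Example 5.3.

*Proof.* Combine Lemma 5.1 with Theorems 3.5(a) and 3.7. The truncation error $\|X_*-[X_*]_N\|_F$ is at most $\delta_*/\sqrt{1-\rho^2}$ in Example 5.2, and it is zero in Example 5.3. ∎

The exponents in Theorem 4.2 are therefore the optimal residual exponents for these equations. Since the equations are uniformly well conditioned, the obstruction comes from the storage format and not from the Lyapunov operator.

For FP32, $u^{5/3}\approx9\times10^{-13}$ and $u^2\approx4\times10^{-15}$. These figures indicate only the scale of the two exponents. Our constants are not optimized, and we report no numerical experiments.

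## 6. Conclusions

The accuracy floor of a semidefinite solution factor is not determined by its unit roundoff alone. For random eigenvectors and sufficiently large $n$, it is given by a linear program in the logarithms of the eigenvalues, up to powers of $N$ and $\log(n/u)$. Under the assumptions of Section 3, changing only the update step of the refinement framework of [20] attains this floor locally. For geometric eigenvalue decay, the floor follows the truncation error down to $u^{5/3}$. Additional columns lower it to $u^2$, and in the range covered by Theorem 3.7 they cannot lower it further, apart from the factors just mentioned.

Three questions remain open here: the exact dependence on $N$, a rounding error analysis of the high precision operations in Algorithm 2.1, and lower bounds for CAREs whose data are themselves stored in precision $u$.
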